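\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Riemannian Optimization from Samples Without Reach:\\ Sharp Rates for Self-Intersecting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
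\maketitle

\begin{abstract}
Shustin, Avron and Sober showed that a smooth cost can be optimized over a manifold that is known only through samples. Their guarantee needs an embedded manifold whose reach is large compared with the fill distance $h$. We remove this requirement and determine what its removal costs. The constraint may be any closed immersed $C^{m+1}$ manifold in $\R^D$, with components of unknown dimensions that cross or touch in any way. Suppose that at most $N$ sheets pass near any point and that $h$ is measured along the manifold. We give a gradient method whose output lies within $O((Nh)^{m+1})$ of a point where the Riemannian gradient is $O((Nh)^m)$. The constants depend on neither the reach nor $D$. For fixed intrinsic dimension and smoothness, an iteration takes time linear in $D$ and polynomial in $N$ and the sample size. The method tolerates bounded noise and adversarial outliers, and it extends to sampled cost values and to second-order stationarity. We also prove a matching lower bound: for clean samples, the minimax stationarity error has order $\min\{h,(Nh)^m\}$, uniformly in $N$, $h$ and $D$.
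\end{abstract}

\section{Introduction}

Many non-convex problems take the form
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p),
\end{equation}
where $\M$ is a closed manifold of low dimension lying in $\R^D$ and $f$ has a Lipschitz gradient. When $\M$ is given explicitly, Riemannian optimization applies \cite{AMS,Boumal}, and gradient descent reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-2})$ steps \cite{BAC}. In data-driven problems, however, one may have only a finite sample of $\M$.

Shustin, Avron and Sober \cite{SAS} treated this situation with the Manifold Moving Least-Squares (MMLS) projection of degree $m$ \cite{SL}. They assume an embedded manifold of known dimension and a clean quasi-uniform sample with small fill distance $h$. Their main theorems \cite[Section 4.2]{SAS} state that $O(\varepsilon^{-2})$ iterations, each involving an MMLS projection, produce a point $x$ for which some $p\in\M$ satisfies
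\begin{equation}\label{eq:old}
\|x-p\|=O(\sqrt D\,h^{m+1}),\qquad \|\grad f(p)\|=O(\sqrt D\,h^m+L_{\mathbf v})+\varepsilon .
\end{equation}
Here $L_{\mathbf v}$ is a retraction error that tends to zero at an unspecified rate. The result is conditional on the iterates avoiding the points where the MMLS approximation fails to be a manifold.

The main restriction behind \eqref{eq:old} is geometric. A least-squares fit is meaningful when all nearby samples come from one sheet of $\M$, so $h$ must be small compared with the reach. This excludes unions of intersecting manifolds, and manifolds that fold back to within distance $h$ of themselves. In such cases the samples do not reveal which sheet they belong to. Worse, samples from several sheets can line up along a smooth surface that is not part of $\M$.

In this paper we show that the reach can be replaced by a count: the number $N$ of sheets that pass near a point. We obtain
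\begin{equation}\label{eq:new}
\|x-p\|=O\big((Nh)^{m+1}\big),\qquad \|\grad f(p)\|=O\big((Nh)^m\big),
\end{equation}
with no condition on the distances or angles between sheets. The setting of \cite{SAS} is the case $N=1$. We also show that the factor $N$ in the gradient bound is necessary.

Our method replaces the local fit by a local \emph{certificate}. A polynomial patch of radius about $Nh$ is accepted if it can be refined, scale by scale, so as to pass through a full grid of samples. One sheet must account for a fraction of order $1/N$ of this grid. At radius $Nh$ this is more than a hypersurface of the patch can contain, and so the whole patch must follow that sheet.

\begin{rem}[Inputs]
The method needs $m$, a range for the intrinsic dimensions, and upper bounds on $N$, on the fill distance and on the derivatives of $\M$ and $f$. It needs neither the actual dimensions nor an assignment of samples to sheets.
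\end{rem}

\subsection{Contributions}
\begin{itemize}
\item We prove \eqref{eq:new} for immersed manifolds of mixed dimensions (Theorem~\ref{thm:main}). The sample need not be quasi-uniform, and it may contain bounded noise and outliers. No condition is placed on the iterates. An attainable accuracy $\varepsilon$ costs $O(\varepsilon^{-2})$ gradient steps but only $O(\varepsilon^{-(m+1)/m})$ projections.
\item We prove that the minimax error for clean samples has order $\min\{h,(Nh)^m\}$, with constants independent of $N$, $h$ and $D$ (Theorem~\ref{thm:minimax}). If the fill distance is measured in $\R^D$ rather than along $\M$, the order is $h^{m/(m+1)}$ for every fixed $N\ge2$ (Theorem~\ref{thm:ambient}).
\item We show that certificates can be found by dynamic programming on a tree, in time polynomial in $N$ (Lemma~\ref{lem:proj}).
\item We extend the guarantee to second-order stationarity, to costs known only at the samples, and to random samples (Corollaries~\ref{cor:second}--\ref{cor:random}).
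\end{itemize}

\subsection{Related Work}

\paragraph{Optimization on sampled manifolds.}
The closest work is \cite{SAS}. Since then, Hauptmann, Korolev and Thorpe \cite{HKT} have combined local PCA with a normal correction on manifolds of positive reach. Kharitenko et al.\ \cite{Khar} and Zhang et al.\ \cite{Zhang} use a denoiser in place of the nearest-point projection, and work in a tubular neighborhood. McPherson and Maggioni \cite{MM} compute Fr\'echet means on an unknown embedded submanifold from a local sampler. We know of no earlier guarantee for \eqref{eq:problem} from samples that allows intersections, and no lower bound in terms of the number of sheets. Our descent analysis uses the telescoping argument of \cite{BAC,SAS} and a classical proximal term. The exponent $(m+1)/m$ is familiar from high-order regularization methods \cite{Birgin}.

\paragraph{Manifold learning.}
Under a reach bound, local polynomials recover a manifold to order $h^{m+1}$ and its tangent spaces to order $h^m$ \cite{SL,AL}. The rates of Aamari and Levrard \cite{AL} do not involve $D$. We therefore claim no novelty for these exponents when $N=1$. Aamari and Berenfeld \cite{AB} estimate mixtures of immersed $C^2$ manifolds of different dimensions, with arbitrary intersections and dimension-specific rates. Our geometric model is a higher-order, deterministic counterpart of theirs, and we follow them in using one scale per dimension.

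\paragraph{Remez inequalities and multiscale fitting.}
Yomdin showed that a smooth function which is large compared with its top derivative has a zero set resembling an algebraic hypersurface \cite{Y84}. He also proved Remez inequalities for discrete sets \cite{Y11,Y13}. Lemma~\ref{lem:count} is a variant of these results, and we prove it directly. Generating models from minimal subsets of the data is the idea of RANSAC \cite{FB}. Networks of compatible polynomial pieces were used for point clouds by Arias-Castro, Efros and Levi \cite{AEL}. We compare each piece only with its parent, and we glue pieces with cutoffs as Whitney did \cite{Whitney}. For this we stay away from the boundaries of dyadic cubes, a device akin to the good cubes of \cite{NTV}.

\section{Preliminaries}

Fix integers $m\ge1$ and $1\le d_0\le d$, and a number $L\ge2$. The letters $C$ and $c$ denote positive constants that depend only on $d,m,L$ and may change between occurrences. Vectors carry the Euclidean norm, and a derivative $\D^lg$ carries the operator norm of a multilinear map. Open and closed balls are written $B(x,t)$ and $\bar B(x,t)$.

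\subsection{Riemannian Optimization on Immersed Manifolds}

Let $\M$ be a compact $C^{m+1}$ manifold without boundary. We write $\dim p$ for the dimension of the component containing $p$, and assume $d_0\le\dim p\le d$. Let $\iota:\M\to\R^D$ be a $C^{m+1}$ immersion, which need not be injective. It induces a Riemannian metric and a distance $\dist_\M$, which is infinite between components.

\begin{assumption}[Charts and sheets]\label{as:M}
For each $p\in\M$, with $j=\dim p$, there is a $C^{m+1}$ diffeomorphism $\gamma_p$ from $B(0,1)\subset\R^j$ onto an open subset of $\M$, with $\gamma_p(0)=p$. There is also a matrix $V_p\in\R^{D\times j}$ with orthonormal columns such that $\Phi_p=\iota\circ\gamma_p$ satisfies
\[
V_p^\top(\Phi_p(v)-\iota(p))=v,\qquad \|\D^l\Phi_p\|\le L\quad(1\le l\le m+1).
\]
The sets $\gamma_p(B(0,1/2))$ are called \emph{sheets}. For every $x\in\R^D$, the set $\iota^{-1}(B(x,1/4))$ can be covered by at most $N$ sheets.
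\end{assumption}

The charts satisfy $\|v\|\le\|\D\Phi_p\,v\|\le L\|v\|$, so they do not shorten curves. Consequently,
\begin{equation}\label{eq:chart}
\|v\|+t<1,\quad \dist_\M(\gamma_p(v),q)\le t\quad\Longrightarrow\quad q=\gamma_p(v')\ \text{ with }\ \|v'-v\|\le t.
\end{equation}
Also, an intrinsic ball of radius $t\le1$ around $p$ contains $\gamma_p(B(0,t/L))$, and so has volume at least $ct^{\dim p}$.

\begin{rem}[The size of $N$]
By compactness, every immersion has such charts after a dilation. The sheets centered at a maximal $1/2$-separated subset of $\M$ cover $\M$. Hence one can always take $N\le C\operatorname{vol}(\M)$, where the volumes of the components are added. For an embedding, a large enough dilation gives $N=1$.
\end{rem}

\begin{assumption}[Cost function]\label{as:f}
On $\Omega=\{x:\dist(x,\iota(\M))<1\}$ the function $f$ is differentiable, $\|\nabla f\|\le L$, and $\nabla f$ is $L$-Lipschitz.
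\end{assumption}

For $p\in\M$ we abbreviate $f(\iota(p))$ to $f(p)$, and we put $f^\star=\min_\M f$. We write $\grad f$ and $\Hess f$ for the Riemannian gradient and Hessian on $\M$, and regard $\grad f(p)$ as a vector of $\R^D$. If $f$ and $\eta:\R^j\to\M$ are $C^2$ near the points in question and $p=\eta(u)$, then
\begin{equation}\label{eq:hess}
\nabla^2(f\circ\eta)(u)[v,v]=\Hess f(p)[\D\eta\,v,\D\eta\,v]+\langle\grad f(p),\D^2(\iota\circ\eta)(u)[v,v]\rangle .
\end{equation}
This is the usual formula for the second derivative along a curve, since covariant acceleration is the tangential part of Euclidean acceleration.

\subsection{Sample Sets}

\begin{assumption}[Samples]\label{as:S}
We are given a set $S\subset\R^D$ of $n$ points and numbers $0<h_{d_0}\le\dots\le h_d$. With $\sigma=h_{d_0}^{m+1}$, the following hold.
\begin{enumerate}
\item For every $p\in\M$ there are $q\in\M$ and $r\in S$ with $\dist_\M(p,q)\le h_{\dim p}$ and $\|r-\iota(q)\|\le\sigma$.
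\item Call a sample an \emph{inlier} if it is within distance $\sigma$ of $\iota(\M)$, and an \emph{outlier} otherwise. Every ball of radius $1/4$ contains at most $N^{d_0}$ outliers.
\end{enumerate}
\end{assumption}

On a first reading one may take all $h_j$ equal to $h$. The parameters are only upper bounds, so more noise or more outliers can be accommodated by increasing $h_j$ or $N$. For an embedded manifold and small $h$, the intrinsic fill distance is at most twice the ambient one used in \cite{SAS}.

\subsection{Smooth Maps with Many Near-Zeros}

A bounded hypersurface in $\R^j$ holds about $\delta^{1-j}$ points at mutual distance $\delta$. The next lemma says that a smooth map with many more near-zeros than this is small everywhere. Its proof is in Appendix~\ref{app:count}.

\begin{lemma}[Counting near-zeros]\label{lem:count}
There is $C_*=C_*(d,m)\ge1$ with the following property. Let $1\le j\le d$ and $0<\delta\le1$. Let $w:B(0,2)\subset\R^j\to\R^D$ be a $C^m$ map with $\|\D^mw(u)-\D^mw(0)\|\le1$ for all $u$. Suppose that $\|w\|\le\delta^m$ on a set $Z\subset\bar B(0,1)$ whose points are at least $\delta$ apart, and that $|Z|>C_*\delta^{1-j}$. Then $\|\D^lw\|\le C_*$ on $B(0,2)$ for $0\le l\le m$.
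\end{lemma}

Only the oscillation of $\D^mw$ is assumed bounded. This matters because we will have no uniform bound on $\D^{m+1}w$.

\section{Certified-Patch Riemannian Optimization (CP-RO)}\label{sec:method}

Let $\Lambda\ge2$ be a constant, to be fixed in Lemma~\ref{lem:complete}, and put
\begin{equation}\label{eq:scales}
\Gamma=4C_*(2\sqrt d)^d,\qquad T=\lceil\log_2(\Gamma N)\rceil,\qquad \rho_j=\Lambda2^Th_j .
\end{equation}
Thus $Nh_j\le\rho_j\le CNh_j$. In this section Assumptions~\ref{as:M} and~\ref{as:S} hold, and $\rho_d$ is below a small constant that is chosen after all the other constants.

\subsection{Certified Patches}

Fix $x\in\R^D$ and $j\in\{d_0,\dots,d\}$. Write $\rho=\rho_j$, $h=h_j$ and $S_x=S\cap\bar B(x,\Lambda\rho)$.

\paragraph{Step 1: coordinates.}
A \emph{frame} is a matrix $U\in\R^{D\times j}$ obtained by orthonormalizing linearly independent vectors $r_1-x,\dots,r_j-x$ with $r_a\in S_x$. It assigns to each sample the coordinates $u(r)=U^\top(r-x)$.

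\paragraph{Step 2: a tree of cubes.}
The root, at level $0$, is $[-\rho,\rho]^j$. For $1\le t\le T$, bisect each cube of level $t-1$ into $2^j$ cubes $Q^+$. Shrink each $Q^+$ about its center by the factor $1-(t+1)^{-2}$. The resulting cubes $Q$ are the children, at level $t$. Their side length is
\[
s_t=\rho\,2^{-t}\,\frac{t+2}{t+1}\in[\rho2^{-t},\,2\rho2^{-t}].
\]
In particular $s_t\ge\Lambda h$. The distance from $Q$ to the boundary of $Q^+$ is at least $s_t/(2(t+1)^2)$.

\paragraph{Step 3: stencils.}
Let $J=\binom{j+m}{j}$. Fix points $\xi_1,\dots,\xi_J\in(-1/4,1/4)^j$ at which interpolation by polynomials of degree at most $m$ is uniquely solvable. Choose $\kappa=\kappa(d,m)>0$ so that the balls $\bar B(\xi_a,\kappa)$ lie in this cube, and so that interpolation stays uniquely solvable when each $\xi_a$ moves within its ball.

A \emph{stencil} of a cube $Q$ with center $z_Q$ and side $s$ is a tuple $(r_1,\dots,r_J)\in S_x^J$ such that
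\[
\|u(r_a)-z_Q-s\xi_a\|\le\kappa s\qquad(1\le a\le J).
\]
Its \emph{interpolant} is the polynomial $P_Q:\R^j\to\R^D$ of degree at most $m$ with $P_Q(u(r_a))=r_a$. Uniqueness of interpolation gives
\begin{equation}\label{eq:graph}
U^\top(P_Q(u)-x)=u,\qquad\text{and hence}\qquad\|\D P_Q(u)v\|\ge\|v\|.
\end{equation}
By compactness, the rescaled Lagrange polynomials of all stencils have bounded coefficients. So every polynomial $R:\R^j\to\R^D$ of degree at most $m$ satisfies
\begin{equation}\label{eq:stable}
\|\D^lR\|\le C(d,m)\,s^{-l}\max_a\|R(u(r_a))\|\qquad(0\le l\le m)
\end{equation}
on the cube with center $z_Q$ and side $2s$.

\begin{defn}[Certified patch]
A \emph{certificate} consists of a frame and one stencil for each cube of the tree, subject to two conditions.
\begin{enumerate}
\item[(C1)] The interpolant $P$ of the root satisfies $\|\D^lP(0)\|\le\Lambda$ for $1\le l\le m$.
\item[(C2)] If $Q$ has level $t<T$ and $r$ belongs to the stencil of a child of $Q$, then $\|P_Q(u(r))-r\|\le\Lambda s_t^{m+1}$.
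\end{enumerate}
In this case $P$ is a \emph{certified $j$-patch at $x$}.
\end{defn}

We first show that every sheet yields a certified patch, and then that every certified patch follows a sheet.

\begin{lemma}[Completeness]\label{lem:complete}
The constant $\Lambda=\Lambda(d,m,L)$ can be chosen so that the following holds. If $\dim p=j$ and $\omega:=\|x-\iota(p)\|\le\rho/\Lambda$, then there is a certified $j$-patch $P$ at $x$ with
\[
\|P(0)-x\|\le\Lambda(\rho^{m+1}+\omega).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_p$. The constants $C_0$ and $C_1$ below do not depend on $\Lambda$.

We begin with the frame. Choose $v_1,\dots,v_j$ such that the vectors $\tau_a=\D\Phi(0)v_a$ are orthonormal. Then $\|v_a\|\le1$. There is a sample $r_a$ within $h+\sigma\le2\rho/\Lambda$ of $\Phi(\rho v_a)$. For large $\Lambda$ and small $\rho$,
\[
\|r_a-x-\rho\tau_a\|\le(L\rho+3/\Lambda)\rho\le\rho/(2\sqrt d).
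\]
Hence $r_a\in S_x$, and every unit vector $\tau=\sum_a c_a\tau_a$ is within $1/2$ of $\sum_ac_a(r_a-x)/\rho$. The vectors $r_a-x$ are therefore independent, and their frame satisfies $\|U^\top\tau\|\ge1/2$.

Next, we write the sheet as a graph in this frame. The map $\Psi(v)=U^\top(\Phi(v)-x)$ satisfies $\|\Psi(0)\|\le\omega$ and $\|\D\Psi(0)v\|\ge\|v\|/2$. On $B(0,1/(4L))$ we have $\|\D\Psi-\D\Psi(0)\|\le1/4$. By the inverse function theorem, $\Psi$ maps this ball diffeomorphically onto a set containing $B(\Psi(0),1/(16L))$, with a $4$-Lipschitz inverse. For small $\rho$, the map $G=\Phi\circ\Psi^{-1}$ is thus defined on $\bar B(0,(\sqrt d+2)\rho)$. The chain rule gives
\[
\|\D^lG\|\le C_0\quad(1\le l\le m+1).
\]
Since $G(\Psi(0))=\iota(p)$, we also have $\|G(0)-x\|\le(C_0+1)\omega$.

Let $u$ lie in the root cube. Apply Assumption~\ref{as:S} at $\gamma_p(\Psi^{-1}(u))$ to obtain $q$ and $r$. By \eqref{eq:chart}, $q=\gamma_p(v')$ with $\|v'\|\le4(\sqrt d+1)\rho+h<1/(4L)$. Put $u'=\Psi(v')$. Then $\|u'-u\|\le h$, $\iota(q)=G(u')$ and $\|u(r)-u'\|\le\sigma$. It follows that
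\begin{equation}\label{eq:goodsample}
\|u(r)-u\|\le2h,\qquad \|r-G(u(r))\|\le(C_0+1)\sigma .
\end{equation}
Moreover, $\|r-x\|\le2h+C_0\sqrt d\rho+(C_0+1)\omega$, so $r\in S_x$ for large $\Lambda$.

If $\Lambda\ge2/\kappa$, then $2h\le\kappa s_t$ at every level. Each cube $Q$ of level $t$ therefore has a stencil made of samples as in \eqref{eq:goodsample}. Apply \eqref{eq:stable} to the difference between $P_Q$ and the degree-$m$ Taylor polynomial of $G$ at $z_Q$. Since $\sigma\le s_t^{m+1}$, we get
\[
\|\D^l(P_Q-G)\|\le C_1s_t^{m+1-l}\quad\text{on }Q\qquad(0\le l\le m).
\]
The left side of (C1) is thus at most $C_0+C_1$. The left side of (C2) is at most $(C_0+C_1+1)s_t^{m+1}$. Finally, $\|P(0)-x\|\le C_1(2\rho)^{m+1}+(C_0+1)\omega$. A large $\Lambda$ meets all the requirements.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
There is a constant $C_s\ge1$ with the following property. For every $x$ and every certified $j$-patch $P$ at $x$, there is a $C^{m+1}$ map $\eta:B(0,2\rho)\to\M$ such that, on this ball,
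\[
\|\D^l(P-\iota\circ\eta)\|\le C_s\rho^{m+1-l}\quad(0\le l\le m),\qquad \|\D^lP\|\le C_s\quad(l\ge1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal B=B(0,2\sqrt d\rho)$. By (C1), the derivatives of $P$ of positive order are at most $C$ on $\mathcal B$.

\emph{Gluing the interpolants.} Let $Q$ be a cube of level $t\ge1$ with parent $Q'$, and put $R_Q=P_Q-P_{Q'}$. By (C2), $\|R_Q\|\le\Lambda s_{t-1}^{m+1}$ at the nodes of the stencil of $Q$. So \eqref{eq:stable} gives $\|\D^lR_Q\|\le Cs_t^{m+1-l}$ on $Q^+$. Choose a smooth cutoff $\chi_Q$ that equals $1$ on $Q$, is supported in the interior of $Q^+$, and satisfies $\|\D^l\chi_Q\|\le C((t+1)^2/s_t)^l$ for $l\le m$. Define
\[
g=P+\sum_{t=1}^T\ \sum_{Q\text{ of level }t}\chi_QR_Q .
\]
Cutoffs of the same level have disjoint supports. On a leaf $Q$ the sum therefore telescopes, and $g=P_Q$ there. By the Leibniz rule, for $0\le l\le m$,
\begin{equation}\label{eq:glue}
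\|\D^l(g-P)\|\le C\sum_{t\ge1}(t+1)^{2m}(\rho2^{-t})^{m+1-l}\le C\rho^{m+1-l}.
\end{equation}
The constant does not depend on $T$. In particular, for $1\le l\le m$, the map $\D^lg$ is bounded by $C$ on $\mathcal B$ and has oscillation at most $C\rho$ there.

\emph{Selecting a sheet.} Take one sample $r$ from the stencil of each leaf. These $2^{jT}$ samples satisfy $g(u(r))=r$. Each $u(r)$ is at distance at least $s_T/4$ from the boundary of its leaf, so these coordinates are at least $\rho2^{-T}/2$ apart.

We may assume $\Lambda\rho+\sigma<1/4$. Then at most $N^{d_0}\le2^{jT}/2$ of the chosen samples are outliers. Each of the others is within $\sigma$ of the image of one of $N$ sheets. Hence there is $p\in\M$ such that at least $2^{jT}/(2N)$ of them are within $\sigma$ of $\Phi_p(B(0,1/2))$. Let $Z_0$ be the set of their coordinates.

\emph{Comparing $g$ with this sheet.} On the convex set $\{y:\|V_p^\top(y-\iota(p))\|<1\}$, define
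\[
W(y)=y-\Phi_p\big(V_p^\top(y-\iota(p))\big).
\]
This map vanishes on the image of $\Phi_p$, and its derivatives of orders $1,\dots,m+1$ are at most $L+1$. The map $v(u)=V_p^\top(g(u)-\iota(p))$ has norm at most $1/2+\sigma$ on $Z_0$ and is $C$-Lipschitz on $\mathcal B$. For small $\rho$ its norm is thus at most $3/4$ on $\mathcal B$. We may therefore define on $\mathcal B$
\[
\eta=\gamma_p\circ v,\qquad w=W\circ g=g-\iota\circ\eta .
\]
On $Z_0$ we have $\|w\|\le(L+1)\sigma\le(L+1)2^{-mT}\rho^{m+1}$. By the chain rule, $\D^mw$ is a sum of boundedly many terms $\D^aW(g)[\D^{l_1}g,\dots,\D^{l_a}g]$ with $1\le a,l_i\le m$. Every factor is bounded by $C$ and has oscillation at most $C\rho$ on $\mathcal B$. So $\D^mw$ has oscillation at most $C\rho$.

Now rescale, by setting
\[
\widetilde w(z)=\frac{w(\sqrt d\rho z)}{C'\rho^{m+1}},\qquad Z=\frac{Z_0}{\sqrt d\rho},\qquad\delta=\frac{2^{-T}}{2\sqrt d}.
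\]
The points of $Z$ lie in $\bar B(0,1)$ and are at least $\delta$ apart. For a large constant $C'$, the oscillation of $\D^m\widetilde w$ is at most $1$, and $\|\widetilde w\|\le\delta^m$ on $Z$. By \eqref{eq:scales},
\[
|Z|\ge\frac{2^{jT}}{2N}\ge\frac\Gamma2\,2^{(j-1)T}>C_*\delta^{1-j}.
\]
Lemma~\ref{lem:count} yields $\|\D^lw\|\le C\rho^{m+1-l}$ on $\mathcal B$ for $l\le m$. Since $P-\iota\circ\eta=(P-g)+w$, the claim follows from \eqref{eq:glue}.
\end{proof}

\subsection{The Projection and the Algorithm}

Put $A=\Lambda(1+C_s)$. Consider all pairs $(j,P)$ in which $P$ is a certified $j$-patch at $x$ and $\|P(0)-x\|\le A\rho_j^{m+1}$. The \emph{projection} $\Proj(x)$ returns one such pair with the largest $j$.

\begin{lemma}[Existence and cost of the projection]\label{lem:proj}
If $\|x-\iota(p)\|\le C_s\rho_{\dim p}^{m+1}$, then $\Proj(x)$ exists and has dimension $j\ge\dim p$. It can be computed with
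\[
CD\Big(n+N^d\,\nu^{\,d+2\binom{d+m}{d}}\Big)
\]
arithmetic operations, where $\nu\le n$ is the number of samples in $\bar B(x,\Lambda\rho_d)$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:complete} once $C_s\rho_d^m\le1/\Lambda$.

Finding the nearby samples takes $O(nD)$ operations. For each $j$ there are at most $\nu^j$ frames. Fix one, and process the tree from the leaves upward. Declare every stencil of a leaf feasible. Declare a stencil of any other cube feasible if each child has a feasible stencil that satisfies (C2) with it. Conditions only link parents to children. Hence the certified patches are exactly the interpolants of feasible root stencils that satisfy (C1). The tree has at most $CN^d$ edges. Each edge requires at most $\nu^{2J}$ comparisons, and each comparison takes $CD$ operations.
\end{proof}

Algorithm~\ref{alg:main} runs gradient descent in the coordinates of one patch. It projects again only when the iterate has moved a distance $\rho/2$ or has stalled. Its remaining parameters are
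\[
\lambda=4(LA+1),\qquad\alpha=(LC_s+LC_s^2+2\lambda)^{-1}.
\]
A certified patch may run inside a sheet of higher dimension, and stationarity along such a patch says little about the sheet. The comparison of dimensions in the stopping rule excludes this case.

\begin{algorithm}[t]
\caption{CP-RO gradient descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the sample set $S$, the gradient $\nabla f$, and an inlier $x_0\in S$.
\STATE $(j,P)\leftarrow\Proj(x_0)$.
\REPEAT
\STATE $\rho\leftarrow\rho_j$, \ $u\leftarrow0$, \ and $\psi(\cdot):=f(P(\cdot))+\lambda\rho^{m-1}\|\cdot\|^2$.
\WHILE{$\|u\|\le\rho/2$ and $\|\nabla\psi(u)\|>\rho^m$}
\STATE $u\leftarrow u-\min\{\alpha,\ \rho/(2\|\nabla\psi(u)\|)\}\,\nabla\psi(u)$.
\ENDWHILE
\STATE $x\leftarrow P(u)$, \ $j_{\rm old}\leftarrow j$, \ and $(j,P)\leftarrow\Proj(x)$.
\UNTIL{$\|u\|\le\rho/2$ and $j=j_{\rm old}$}
\STATE \textbf{Return} $x$.
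\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of CP-RO}

We first analyze Algorithm~\ref{alg:main} for any projection with the properties just established. We then draw the consequences for certified patches.

\subsection{Convergence Analysis for a Generic Projection}

In this subsection, constants may also depend on $A$ and $C_s$.

\begin{assumption}[Projection properties]\label{as:proj}
Radii $\rho_{d_0}\le\dots\le\rho_d$ and constants $A,C_s\ge1$ are given. Whenever $\|x-\iota(p)\|\le C_s\rho_{\dim p}^{m+1}$, the call $\Proj(x)$ returns $j\in\{\dim p,\dots,d\}$ and a polynomial $P:\R^j\to\R^D$ such that:
\begin{enumerate}
\item $\|P(0)-x\|\le A\rho_j^{m+1}$;
\item $\|\D P(u)v\|\ge\|v\|$ for all $u$ and $v$;
\item the conclusion of Lemma~\ref{lem:sound} holds with $\rho=\rho_j$.
\end{enumerate}
\end{assumption}

\begin{thm}[Descent with a generic projection]\label{thm:generic}
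Let Assumptions~\ref{as:f} and~\ref{as:proj} hold with $\rho_d\le c$. Let $p_0\in\M$, put $\rho_*=\rho_{\dim p_0}$ and $\Delta=f(p_0)-f^\star$, and suppose that $\|x_0-\iota(p_0)\|\le C_s\rho_*^{m+1}$. Then Algorithm~\ref{alg:main} returns a point $x$ for which some $p\in\M$ satisfies, with $j=\dim p$,
\[
\|x-\iota(p)\|\le C\rho_j^{m+1},\qquad\|\grad f(p)\|\le C\rho_j^m,\qquad f(p)\le f(p_0)+C\rho_j^{m+1}.
\]
It uses at most $C(1+\Delta/\rho_*^{m+1})$ projections and $C(\Delta+\rho_*^{m+1})/\rho_*^{2m}$ gradient steps.
\end{thm}

\begin{proof}
Call one pass of the outer loop a \emph{phase}. Consider a phase with patch $P$, dimension $j$, radius $\rho$ and associated map $\eta$. Steps have length at most $\rho/2$, so $u$ stays in $\bar B(0,\rho)$. For small $\rho$,
\begin{equation}\label{eq:imm}
\|\D(\iota\circ\eta)(u)v\|\ge(1-C_s\rho^m)\|v\|\ge\|v\|/2 .
\end{equation}
Thus $\eta$ is an immersion, and $\dim\eta(u)\ge j$. The phase ends at a point $x^+=P(u)$ with
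\[
\|x^+-\iota(\eta(u))\|\le C_s\rho^{m+1}\le C_s\rho_{\dim\eta(u)}^{m+1}.
\]
So the next projection exists, and its dimension $j^+$ satisfies
\begin{equation}\label{eq:dims}
j\le\dim\eta(u)\le j^+ .
\end{equation}
By induction, all projections exist and their dimensions never decrease. Since $\rho_d$ is small, all points and segments on which we use Assumption~\ref{as:f} lie in $\Omega$.

The gradient of $\psi$ is $\alpha^{-1}$-Lipschitz on $\bar B(0,\rho)$. Each step therefore decreases $\psi$ by at least
\[
\tfrac12\min\{\alpha\|\nabla\psi\|^2,\ \rho\|\nabla\psi\|/2\}\ge c\rho^{2m}.
\]
In particular each phase is finite. If a phase starts from the projection of $x^-$ and takes $k$ steps, then
\begin{equation}\label{eq:decrease}
f(x^+)\le f(x^-)+LA\rho^{m+1}-ck\rho^{2m}-\lambda\rho^{m-1}\|u\|^2 .
\end{equation}
Call the phase \emph{long} if it ends with $\|u\|>\rho/2$, and \emph{short} otherwise. By the choice of $\lambda$, a long phase decreases $f$ by at least $\rho^{m+1}+ck\rho^{2m}$. A short phase increases $f$ by at most $LA\rho^{m+1}$, and it is followed by termination or by an increase of the dimension. So there is at most one short phase in each dimension.

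The radii never decrease. Hence the starting and ending points of all phases of dimension $j$ have cost at most $f(p_0)+C\rho_j^{m+1}$. Their ending points have cost at least $f^\star-LC_s\rho_j^{m+1}$. Summing \eqref{eq:decrease} over the phases of dimension $j$ gives
\[
(\text{number of long phases})\,\rho_j^{m+1}+c\,(\text{number of steps})\,\rho_j^{2m}\le\Delta+C\rho_j^{m+1}.
\]
Since $\rho_j\ge\rho_*$ and $2m\ge m+1$, summing over $j$ proves termination and both counts.

For the last phase, put $p=\eta(u)$. The stopping rule and \eqref{eq:dims} give $\dim p=j$. The bounds on $\|x-\iota(p)\|$ and $f(p)$ follow from the above. This phase is short, so $\|\nabla\psi(u)\|\le\rho^m$ and hence $\|\nabla(f\circ P)(u)\|\le(1+\lambda)\rho^m$. The chain rule gives
\[
\|\nabla(f\circ\eta)(u)-\nabla(f\circ P)(u)\|\le LC_s\rho^m+LC_s^2\rho^{m+1}.
\]
As $\dim p=j$, \eqref{eq:imm} shows that every unit vector of $T_p\M$ equals $\D\eta(u)v$ for some $v$ with $\|v\|\le2$. Therefore $\|\grad f(p)\|\le2\|\nabla(f\circ\eta)(u)\|\le C\rho^m$.
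\end{proof}

\subsection{Consequences for CP-RO}

\begin{thm}[CP-RO gradient descent given $\nabla f$]\label{thm:main}
There are $c_0\in(0,1]$ and $C$, depending only on $d,m,L$, with the following property. Let Assumptions~\ref{as:M}, \ref{as:f} and~\ref{as:S} hold with $Nh_d\le c_0$. Let $x_0\in S$ be within distance $\sigma$ of $\iota(p_0)$. Then Algorithm~\ref{alg:main} returns a point $x$ for which some $p\in\M$ satisfies, with $j=\dim p$,
\[
\|x-\iota(p)\|\le C(Nh_j)^{m+1},\qquad\|\grad f(p)\|\le C(Nh_j)^m,\qquad f(p)\le f(p_0)+C(Nh_j)^{m+1}.
\]
With $\varepsilon=(Nh_{\dim p_0})^m$ and $\Delta=f(p_0)-f^\star$, it uses at most
\[
C\big(1+\Delta\,\varepsilon^{-(m+1)/m}\big)\ \text{ projections}\qquad\text{and}\qquad C\big(\Delta+\varepsilon^{(m+1)/m}\big)\varepsilon^{-2}\ \text{ gradient steps}.
\]
\end{thm}

\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:proj}, together with \eqref{eq:graph}, give Assumption~\ref{as:proj} with constants depending only on $d,m,L$. Also $\sigma\le\rho_{\dim p_0}^{m+1}$ and $Nh_j\le\rho_j\le CNh_j$. Now apply Theorem~\ref{thm:generic}.
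\end{proof}

To stop earlier at a coarser accuracy, one runs the method with larger values of $h_j$.

\begin{corollary}[Second-order stationarity]\label{cor:second}
Suppose in addition that $m\ge2$ and that $f$ has an $L$-Lipschitz Hessian on $\Omega$. If negative-curvature steps are added to the inner loop, then the conclusions of Theorem~\ref{thm:main} persist, and also
\[
\Hess f(p)\succeq-C(Nh_j)^{m-1}\,\mathrm{Id}.
\]
\end{corollary}

\begin{proof}
On $\bar B(0,\rho)$, the Hessian of $\psi$ is $H$-Lipschitz for a constant $H\ge2$. Suppose that $\|u\|\le\rho/2$, that $\|\nabla\psi(u)\|\le\rho^m$, and that $\nabla^2\psi(u)$ has a unit eigenvector $v$ with eigenvalue below $-\rho^{m-1}$. Choose its sign so that $\langle\nabla\psi(u),v\rangle\le0$. Replace $u$ by $u+\rho^{m-1}v/H$ and continue the inner loop. This step has length at most $\rho/2$, and by Taylor's formula it decreases $\psi$ by at least $\rho^{3m-3}/(3H^2)$. Phases remain finite and \eqref{eq:decrease} remains valid, so the proof of Theorem~\ref{thm:generic} applies.

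At termination, $\nabla^2(f\circ P)(u)\succeq-(1+2\lambda)\rho^{m-1}\mathrm{Id}$. Lemma~\ref{lem:sound} with $l\le2$ gives $\|\nabla^2(f\circ P)(u)-\nabla^2(f\circ\eta)(u)\|\le C\rho^{m-1}$. The last term of \eqref{eq:hess} is at most $C\rho^m\|v\|^2$ in absolute value. The claim now follows from \eqref{eq:hess} and \eqref{eq:imm}.
\end{proof}

\begin{corollary}[CP-RO given only sampled costs]\label{cor:zero}
Let Assumption~\ref{as:M} hold, and let $f:\M\to\R$ satisfy $\|\D^l(f\circ\gamma_p)\|\le L$ for all $p$ and $1\le l\le m+1$. Suppose that the data are pairs $(r,y)\in\R^{D+1}$ that satisfy Assumption~\ref{as:S} with $(\iota,f)$ in place of $\iota$, and with $\dist_\M$ unchanged. Then the conclusions of Theorem~\ref{thm:main}, and for $m\ge2$ that of Corollary~\ref{cor:second}, can be achieved from these data alone.
\end{corollary}

\begin{proof}
Run the algorithm for the immersion $(\iota,f)$, with the last coordinate as the cost, and return the first $D$ coordinates. This immersion satisfies Assumption~\ref{as:M} with the same charts, the same $N$, and $2L$ in place of $L$; one appends a zero row to $V_p$. It multiplies lengths by factors between $1$ and $2L$. So Theorem~\ref{thm:main} applies with fill distances $2Lh_j$, and gradient norms in the two metrics agree up to the factor $2L$. Finally, apply \eqref{eq:hess} with $\eta=\gamma_p$ in both metrics. It shows that the two Hessians, as quadratic forms, differ by at most $C\|\grad f(p)\|$.
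\end{proof}

\begin{corollary}[Random samples]\label{cor:random}
Let Assumptions~\ref{as:M} and~\ref{as:f} hold. Let $S$ be the image of $n\ge2$ independent points whose law has density at least $\mu>0$ with respect to volume on every component. If $N(\log n/(\mu n))^{1/d}\le c$, then with probability at least $1-n^{-2}$ Theorem~\ref{thm:main} applies and gives
\[
\|\grad f(p)\|\le CN^m\Big(\frac{\log n}{\mu n}\Big)^{m/\dim p}.
\]
\end{corollary}

\begin{proof}
Take $h_j=C(\log n/(\mu n))^{1/j}$, which is nondecreasing in $j$. In the $j$-dimensional part of $\M$, choose a maximal $h_j/2$-separated set. The open balls of radius $h_j/4$ around all these points are disjoint. For large $C$ each has probability at least $3\log n/n$. So there are at most $n$ balls, and each contains no sample with probability at most $n^{-3}$. If every ball contains a sample, Assumption~\ref{as:S} holds.
\end{proof}

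\section{Lower Bounds}

In this section $d_0=d$, $D\ge d+1$, and the samples are clean: $S\subset\iota(\M)$. We measure the quality of an output $x$ by
\[
\err(x)=\min_{p\in\M}\big(\|x-\iota(p)\|+\|\grad f(p)\|\big).
\]
A \emph{rule} may be randomized, and may use $S$, the whole function $f$, and all the parameters. Let $\mathcal E(N,h)$ be the infimum over rules of the worst expected error. The worst case is taken over instances that satisfy Assumptions~\ref{as:M} and~\ref{as:f}, and in which every point of $\M$ is within intrinsic distance $h$ of $\iota^{-1}(S)$. Define $\mathcal E_{\rm amb}(N,h)$ in the same way, but require only that every point of $\iota(\M)$ be within Euclidean distance $h$ of $S$.

Our hard instances are disjoint unions of hypersurfaces of revolution, each mapped to $\R^{d+1}\subset\R^D$ by inclusion. The hypersurfaces and the cost are
\[
\Sigma[g]=\{(t,z)\in\R\times\R^d:\ g(t)+\|z\|^2=1\},\qquad f(t,z)=z_d .
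\]
The next lemma is proved in Appendix~\ref{app:rev}.

\begin{lemma}[Hypersurfaces of revolution]\label{lem:rev}
Let $g:\R\to[0,\infty)$ be $C^{m+1}$, with $g(0)<1$ and $g(t)>1$ for $|t|\ge2$. Suppose that $|g'|\ge1$ wherever $g\ge1/2$, and that $|g^{(l)}|\le K$ on $[-3,3]$ for $1\le l\le m+1$. Then
\[
\|\grad f(t,z)\|\ge|g'(t)|/(K+2)\quad\text{on }\Sigma[g].
\]
Moreover, there is $R=R(K,d,m)\ge1$ such that the dilate $R\,\Sigma[g]$ satisfies Assumption~\ref{as:M} with $L=2$ and $N=1$.
\end{lemma}

Dilation by $R$ multiplies distances by $R$ and leaves the gradient norms of this linear cost unchanged. So it cannot decrease the error. It therefore suffices to construct undilated instances with at most $N$ components and fill distance at most $h/R$.

\begin{thm}[Minimax error]\label{thm:minimax}
For all integers $N\ge1$, all $0<h\le1/2$ and all $D\ge d+1$,
\[
c\min\{h,(Nh)^m\}\le\mathcal E(N,h)\le C\min\{h,(Nh)^m\}.
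\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Each function $f\circ\Phi_p$ has a $C$-Lipschitz gradient. Let $\iota(p)$ be a sample of least cost. Some point of $\iota^{-1}(S)$ is within intrinsic distance $h$ of a minimizer, so \eqref{eq:chart} gives $f(p)\le f^\star+Ch^2$. A descent step of length $h$ in the chart at $p$ gives
\[
f^\star\le f(p)-h\|\nabla(f\circ\Phi_p)(0)\|+Ch^2 .
\]
Hence $\|\grad f(p)\|\le\|\nabla(f\circ\Phi_p)(0)\|\le Ch$, and $\mathcal E(N,h)\le Ch$. If $Nh\le c_0$, Theorem~\ref{thm:main} also gives $\mathcal E(N,h)\le C(Nh)^m$. If $Nh>c_0$, then $h\le c_0^{-m}(Nh)^m$, and the first bound suffices.

\emph{Two instances.} We build two families of hypersurfaces in which every member of one family crosses every member of the other. Let $R$ be given by Lemma~\ref{lem:rev} for $K=20$. Put
\[
N'=\min\{N,\lfloor1/h\rfloor\},\qquad k=\Big\lfloor\frac{N'-1}2\Big\rfloor,\qquad s=\frac h{10R},\qquad\ell=(k+1)s,\qquad\epsilon=c_1\min\{s,\ell^m\},
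\]
where $c_1=c_1(m)\le1/2$ is chosen below. Then $c\min\{Nh,1\}\le\ell\le1/10$, and so $\epsilon\ge c\min\{h,(Nh)^m\}$.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $a\in\mathcal A=\{is:\ i\in\mathbb Z,\ |i|\le k\}$, define
\[
g_a(t)=t^2+(t-a)^2,\qquad\widetilde g_a(t)=t^2+\Big(t-a-\epsilon\chi\Big(\frac{2t-a}\ell\Big)\Big)^2 .
\]
Let $\M$ be the disjoint union of the $\Sigma[g_a]$, and $\widetilde\M$ that of the $\Sigma[\widetilde g_a]$. Each has $2k+1\le N$ components.

The functions $g_a$ and $\widetilde g_a$ agree outside the zone $|2t-a|<\ell$. In this zone $|t|\le\ell$ and $|t-a|\le\ell$, so both functions are at most $5\ell^2\le1/20$. Their difference is $-2\epsilon(t-a)\chi+\epsilon^2\chi^2$. For $1\le l\le m+1$, its $l$-th derivative is at most $C(m)\epsilon\ell^{1-l}\le C(m)c_1$ in absolute value. Choose $c_1$ so that this is at most $1$. Then all the profiles satisfy Lemma~\ref{lem:rev} with $K=20$, and their second derivatives are at least $3$.

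\emph{A common sample.} For $b\in\mathcal A$, the intermediate value theorem gives $y_b\in[b,b+\epsilon]$ with $y_b-\epsilon\chi(y_b/\ell)=b$. For any $a\in\mathcal A$, at $t=(a+y_b)/2$ we have
\[
t-a-\epsilon\chi\big((2t-a)/\ell\big)=b-t,\qquad\text{and hence}\qquad\widetilde g_a(t)=g_b(t).
\]
So $\Sigma[\widetilde g_a]$ and $\Sigma[g_b]$ share their entire slice at this $t$. On this slice, $2t-a\in[b,b+\epsilon]$ and $2t-b\in[a,a+\epsilon]$.

Let $Y$ be the intersection of the images of $\M$ and $\widetilde\M$. Consider a component of either manifold, with index $a$ and profile $g$, and use the coordinate $y=2t-a$ on it. Its slices with $|y|\ge\ell$ lie in $Y$. For each $b\in\mathcal A$, so does a slice with $y\in[b,b+\epsilon]$. The set $\mathcal A\cup\{\pm\ell\}$ is a grid of step $s$ in $[-\ell,\ell]$. Hence every $y$ in this interval is within $s/2+\epsilon\le s$ of a slice contained in $Y$.

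In the zone we have $|g'|\le2\ell+1$, so the radius $\sqrt{1-g(t)}$ has slope at most $1$. Moving along a meridian, every point of the component is therefore within intrinsic distance $s$ of $Y$. By compactness there is a finite $S\subset Y$ whose intrinsic fill distance is at most $2s\le h/R$ in both manifolds.

\emph{No common solution.} The minimizer of $g_a$ is $a/2$. Since $\epsilon\le\ell/2$, the minimizer of $\widetilde g_a$ is $(a+\epsilon)/2$. Let $x_1$ be the first coordinate of an output $x$. Strong convexity and Lemma~\ref{lem:rev} give
\[
\err_\M(x)\ge c\,\dist(x_1,\mathcal A/2),\qquad\err_{\widetilde\M}(x)\ge c\,\dist(x_1,(\mathcal A+\epsilon)/2).
\]
Since $\epsilon\le s/2$, these two sets are at distance $\epsilon/2$. The two errors thus sum to at least $c\epsilon$ for every $x$. A rule receives the same input on both instances, so its expected error is at least $c\epsilon/2$ on one of them.
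\end{proof}

\begin{rem}[Embedded manifolds]
If $D\ge d+2$, translate the components by distinct, arbitrarily small amounts along an unused coordinate. Both instances become embedded, and $S$ becomes a sample with arbitrarily small noise. So the lower bound also holds for embedded manifolds at any positive noise level.
\end{rem}

The next result explains why Assumption~\ref{as:S} measures the fill distance along $\M$. With the ambient definition, one sheet can hide behind another.

\begin{thm}[Ambient fill distance]\label{thm:ambient}
If $N\ge2$ and $Nh^{1/(m+1)}\le c_0$, then
\[
c\,h^{m/(m+1)}\le\mathcal E_{\rm amb}(N,h)\le CN^mh^{m/(m+1)}.
\]
\end{thm}

\begin{proof}
Assumption~\ref{as:S} holds with $h_d=h^{1/(m+1)}$, $\sigma=h$ and $q=p$. So Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, fix smooth positive functions $G_1,G_2$ on $\R$ with three properties. They agree for $y\le0$. They equal $|y|^{m+1}$ for $|y|\ge4$. The only critical point of $G_i$ is a nondegenerate minimum at $y=i$. Then $|G_i'(y)|\ge c\min\{1,|y-i|\}$. For $\ell\le1/10$, the profiles
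\[
g_{i,\pm}(t)=\ell^{m+1}G_i(\pm t/\ell)
\]
satisfy Lemma~\ref{lem:rev} with $K=K(m)$. Let $\M_i$ be the disjoint union of $\Sigma[g_{i,+}]$ and $\Sigma[g_{i,-}]$.

Let $Y$ consist of the part of $\Sigma[g_{i,+}]$ with $t\le0$ and the part of $\Sigma[g_{i,-}]$ with $t\ge0$. This set does not depend on $i$. All four profiles agree for $|t|\ge4\ell$, and they lie in $[0,(4\ell)^{m+1}]$ for $|t|\le4\ell$. By rescaling $z$ at fixed $t$, we see that every point of $\M_i$ is within Euclidean distance $C\ell^{m+1}$ of $Y$. Take $\ell=ch^{1/(m+1)}$ with $c$ small. Then some finite $S\subset Y$ has ambient fill distance at most $h/R$ in both instances.

By Lemma~\ref{lem:rev}, and since $\ell\ge\ell^m$,
\[
\err_{\M_i}(x)\ge c\,\ell^m\min\{1,\ \dist(x_1/\ell,\{-i,i\})\}.
\]
The two errors sum to at least $c\ell^m$, and we conclude as in Theorem~\ref{thm:minimax}.
\end{proof}

\section{Conclusions}

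Riemannian optimization from samples does not require positive reach. With $N$ sheets near a point, the accuracy available for an embedded manifold survives with $Nh$ in place of $h$. In the worst case this cannot be improved until $(Nh)^m$ exceeds $h$. From then on, returning the best clean sample is optimal.

Several limitations remain. Stationarity refers to $\M$, so at a crossing it is guaranteed on one branch. The exponent in Lemma~\ref{lem:proj} grows with $d$ and $m$, which makes one projection far more expensive than an MMLS projection, and we have not implemented the method. We have shown that the dependence on $N$ is sharp for worst-case samples, but not for random samples or for large noise. Manifolds with boundary are not covered.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

We use Banach's theorem \cite{Banach}: the norm of a symmetric multilinear form on a Euclidean space is attained at a tuple $(v,\dots,v)$ with $\|v\|=1$. In this proof, constants depend only on $d$ and $m$.

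\begin{proof}
\emph{A dominant derivative.} Let $K=40(8dm)^m$. Put $a_i=\|\D^iw(0)\|$ for $0\le i\le m$, and $a_{m+1}=1$. Choose $l\in\{0,\dots,m+1\}$ maximizing $K^la_l$. If $l=m+1$, then every $a_i$ is at most $K^{m+1}$, and Taylor's formula gives the conclusion. It remains to show that $l\le m$ implies $|Z|\le C\delta^{1-j}$.

So let $l\le m$ and $a=a_l$. Then $a\ge K$ and $a_{l+i}\le aK^{-i}$. On $B(0,2)$, Taylor's formula gives
\begin{equation}\label{eq:dominant}
\|\D^lw(u)-\D^lw(0)\|\le\sum_{i=1}^{m-l}\frac{2^i}{i!}a_{l+i}+\frac{2^{m-l}}{(m-l)!}\le\frac{10a}K\le\frac a4 .
\end{equation}
If $l=0$, then $\|w\|>1$ everywhere and $Z$ is empty. Assume from now on that $l\ge1$.

By Banach's theorem there are unit vectors $e\in\R^D$ and $v\in\R^j$ such that $\phi=\langle w,e\rangle$ satisfies $\D^l\phi(0)[v,\dots,v]=a$. Complete $v$ to an orthonormal basis $v,e_2,\dots,e_j$. Put $v_1=v$ and $v_i=v+e_i/(8m)$ for $i\ge2$. Let $\partial_i$ be the derivative along $v_i$. Since $(1+1/(8m))^l\le8/7$, multilinearity and \eqref{eq:dominant} give
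\begin{equation}\label{eq:positive}
\partial^\beta\phi\ge a-\frac a7-\frac87\cdot\frac a4\ge\frac a2\quad\text{on }B(0,2)\qquad\text{whenever }|\beta|=l.
\end{equation}

\emph{A tiling.} Tile $\R^j$ by the lattice of closed parallelepipeds with edge vectors $\tau v_1,\dots,\tau v_j$, where $\tau=\delta/(4j)$. A tile has diameter at most $\delta/2$. So it contains at most one point of $Z$, and if it contains one, it lies in $B(0,2)$.

Let $\mathcal F$ be the following family of functions. It contains $\phi-\delta^m$ and $\phi+\delta^m$, to which we assign order $0$. It also contains $\partial^\beta\phi$, with order $|\beta|$, for $1\le|\beta|<l$. By \eqref{eq:positive} and Rolle's theorem, a member of $\mathcal F$ has at most $m$ zeros in $B(0,2)$ on any line parallel to some $v_i$.

We claim that if a tile meets $Z$, then some member of $\mathcal F$ vanishes on one of its edges. By \eqref{eq:positive}, the $l$-th difference of $\phi$ along an edge, with increment $\tau v_i/l$, is at least
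\[
\frac a2\Big(\frac\tau l\Big)^l\ge\frac K2\Big(\frac\delta{4dm}\Big)^m>2^l\delta^m .
\]
Hence $|\phi|>\delta^m$ somewhere in the tile. At the point of $Z$ we have $|\phi|\le\delta^m$. So a member of order $0$ vanishes in the tile.

Among the members that vanish somewhere in the tile, let $F$ have the largest order. Each $\partial_iF$ is either a member of larger order or is positive by \eqref{eq:positive}. It therefore has constant sign on the tile. Thus $F$ attains its minimum, which is at most $0$, and its maximum, which is at least $0$, at vertices. The union of the edges is connected, so $F$ vanishes on an edge. This proves the claim.

\emph{Counting.} The basis $(v_i)$ has bounded condition number. So at most $C\delta^{1-j}$ of the lines that carry edges meet $B(0,2)$. Each such line contains at most $m|\mathcal F|$ zeros of members of $\mathcal F$ in $B(0,2)$, and each zero belongs to at most $2^j$ tiles. Hence $|Z|\le C\delta^{1-j}$. Taking $C_*$ large enough completes the proof.
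\end{proof}

\subsection{Proof of Lemma~\ref{lem:rev}}\label{app:rev}

\begin{proof}
Let $F(t,z)=g(t)+\|z\|^2$. On $\Sigma[g]$ we have $|t|<2$ and $\|z\|\le1$. At each point of $\Sigma[g]$, either $\|z\|^2\ge1/2$, or $g(t)\ge1/2$ and so $|g'(t)|\ge1$. Hence $1\le\|\nabla F\|\le K+2$ there, and $\Sigma[g]$ is a compact hypersurface. The gradient bound follows from
\[
\|\grad f\|^2=1-\frac{4z_d^2}{\|\nabla F\|^2}\ge\frac{g'(t)^2}{\|\nabla F\|^2}.
\]

Within distance $1$ of $\Sigma[g]$, the derivatives of $F$ of orders $1,\dots,m+1$ are bounded in terms of $K$. The implicit function theorem therefore gives $r>0$ and $K'\ge1$, depending only on $K,d,m$, with the following property. Around each of its points, in a cylinder of radius and half-height $r$, the set $\Sigma[g]$ is the graph of a function over the tangent plane. This function has $C^{m+1}$ norm at most $K'$, and it vanishes at the center together with its gradient.

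Dilate by $R=\max\{1/r,K'\}$. On the unit ball of the tangent plane, the new graph function has derivatives of orders $2,\dots,m+1$ bounded by $1$, and hence slope at most $1$. This gives the charts of Assumption~\ref{as:M} with $L=2$. Every point of $R\,\Sigma[g]$ at distance less than $1/2$ from the center of a chart lies in the sheet of that chart. So one sheet covers the intersection with any ball of radius $1/4$.
\end{proof}

\end{document}
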